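# Large sample results for iterated and approximately Bayesian multiple imputation for Cox regression with missing covariate data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Frequentist multiple imputation for the Cox model is known to be asymptotically Gaussian when the covariates are bounded, the initial estimator is asymptotically linear, and the numbers of imputations and iterations are fixed. We remove these three restrictions and also allow the imputation parameter to be drawn at random. The estimators of the regression parameter and the cumulative baseline hazard have a joint linear expansion, uniformly over polynomially many iterations. After a logarithmic number of iterations the remainder is of order $n^{-3/4+o(1)}$ and the Gaussian limit is free of the initial estimator. It attains the information bound if the number of imputations diverges. We also settle whether Rubin's rules hold for the usual approximately Bayesian update, which plugs in the Breslow estimator. In general they underestimate the variance, even for the regression parameter, by a factor of up to two. Multiplying the jumps of the Breslow estimator by exponential variables removes the error.

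**Keywords** Asymptotic distribution · Missing information · Rubin's rules · Semiparametric efficiency · Survival

## 1 Introduction

In the model of Cox (1972), a subject with covariates $X$ has cumulative hazard

$$A(t|X)=A(t)\exp(\beta^\top X),\tag{1}$$

with $A$ left unspecified. When $X$ is incompletely recorded, one may weight the complete cases (Qi et al. 2005), maximize a nonparametric likelihood (Chen and Little 1999; Martinussen 1999), or use multiple imputation (Rubin 1987). Bartlett et al. (2015) showed how to impute from a distribution compatible with (1). Their algorithm alternates between imputing covariates and drawing parameters, except that $A$ is set equal to the Breslow estimator instead of being drawn. They left open whether Rubin's variance formula is asymptotically unbiased in this setting (Sect. 7.3.2 of the arXiv version).

The closest earlier result is Theorem 1 of Eriksson et al. (2020). It gives joint weak convergence of the estimators of $\beta$ and $A$ for bounded covariates and a fixed number of imputations, generated from an asymptotically linear initial estimator. Those authors also outline an extension to a fixed number of iterations. Their limit depends on the initial estimator, and parameter draws are not covered. Zhang and Li (2026) study contrasts of $\beta$ with a diverging number of bounded covariates, and take the local contraction of the population update as an assumption.

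More is known in parametric models. There the EM algorithm converges at a rate given by the fraction of missing information (Dempster et al. 1977), and iterated imputation behaves like a Gaussian autoregression (Wang and Robins 1998; Nielsen 2000; see Kamatani 2014 for data augmentation). Carrying this over to (1) requires control of an infinite-dimensional parameter over a growing number of iterations. Moreover, Eriksson et al. (2020) point out that the imputed score process need not be stochastically equicontinuous.

In this paper, we prove a limit theorem that covers both frequentist and approximately Bayesian imputation. The covariates may be unbounded, and the numbers of iterations and imputations may grow with the sample size. The initial estimator may converge at an arbitrarily slow polynomial rate, and in the bounded case it only has to lie in a fixed neighborhood of the truth. The contraction is proved, and the covariance of the whole limit process is explicit. We then use the theorem to answer the question of Bartlett et al. (2015). As in Eriksson et al. (2020), the dimension is fixed, the covariate model is parametric and correct, and the missing covariates of a subject are imputed jointly. We do not claim convergence from arbitrary starting values.

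## 2 Iterated multiple imputation for Cox regression

The full data are $Z=(T,\Delta,X)$, where $X\in\mathbb R^p$, $T=\tilde T\wedge U$ and $\Delta=1(\tilde T\le U)$. The event time $\tilde T$ follows (1), and the censoring time $U$ is at most $\tau$. Let $V$ be the part of $X$ that is always observed. Let $p(x,\theta)$, $\theta\in\mathbb R^q$, be the density of $X$ or its conditional density given $V$; we allow $q=0$. We observe $n$ independent copies of $O=\{\mathcal C,T,\Delta,G_{\mathcal C}(X)\}$, where $G_{\mathcal C}(X)$ is the part of $X$ seen under the missingness pattern $\mathcal C$.

The parameter is $\phi=(\beta,\theta,A)$, with true value $\phi_0$. Throughout, $A$ is nonnegative, nondecreasing and right-continuous. Put

$$\ell(Z,\phi)=\Delta\beta^\top X-A(T)\exp(\beta^\top X)+\log p(X,\theta).$$

Under Assumptions 1 and 2 in the appendix, the other factors of the likelihood are functions of $O$. The conditional distribution $Q_\phi$ of $Z$ given $O$ therefore satisfies

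$$Q_\phi(dz|O)\propto\exp\{\ell(z,\phi)-\ell(z,\phi_0)\}\,Q_{\phi_0}(dz|O).\tag{2}$$

Let $N(t)=\Delta1(T\le t)$, $Y(t)=1(T\ge t)$ and $\bar N=n^{-1}\sum_iN_i$. For a completed data set with empirical measure $\mathbb P^*$, define

$$S_r(t,\beta)=\mathbb P^*\{Y(t)X^{\otimes r}e^{\beta^\top X}\},\qquad \hat A(t,\beta)=\int_0^t\frac{d\bar N(u)}{S_0(u,\beta)}.$$

The complete data estimator is $\hat\phi=\{\hat\beta,\hat\theta,\hat A(\cdot,\hat\beta)\}$. Here $\hat\beta$ maximizes the partial likelihood, and $\hat\theta$ is the root of the covariate score equation nearest to the value of $\theta$ used for imputing. Let $\hat I_\beta$ and $\hat I_\theta$ be the corresponding observed information matrices divided by $n$.

We consider three rules for turning $\hat\phi$ into a new imputation parameter $\phi^*$. They use new, independent standard normal vectors $\mathcal N_\beta,\mathcal N_\theta$ and standard exponential variables $\mathcal E_1,\dots,\mathcal E_n$.

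* **Rule F (frequentist).** $\phi^*=\hat\phi$.
* **Rule P (plug-in).** $\beta^*=\hat\beta+(n\hat I_\beta)^{-1/2}\mathcal N_\beta$, $\theta^*=\hat\theta+(n\hat I_\theta)^{-1/2}\mathcal N_\theta$ and $A^*=\hat A(\cdot,\beta^*)$.
* **Rule G (gamma).** As rule P, but with $A^*(t)=n^{-1}\sum_i\mathcal E_iN_i(t)/S_0(T_i,\beta^*)$.

Rule P is the update of Bartlett et al. (2015), with normal approximations to the posteriors of $\beta$ and $\theta$. The draw of $A$ in rule G is known from complete data, where it arises from a diffuse gamma process prior (Kalbfleisch 1978; see also Kim and Lee 2003).

Let $\hat\phi^I$ be a function of the observed data, and set $\phi_{0j}=\hat\phi^I$ for $j=1,\dots,m$. In iteration $k$, the $j$th completed data set is drawn from $Q_{\phi_{k-1,j}}(\cdot|O_i)$, independently over $i$ and $j$ given the past. It yields $\hat\phi_{kj}$ and $\phi^*_{kj}$. We then take either $\phi_{kj}=\phi^*_{kj}$ (*parallel chains*) or $\phi_{kj}=m^{-1}\sum_{j'}\phi^*_{kj'}$ (*pooled chain*). In both cases the multiple-imputation estimator is

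$$\hat\phi_k=m^{-1}\sum_{j=1}^m\hat\phi_{kj}.$$

Any quantity that fails to exist may be defined arbitrarily. The estimator of Eriksson et al. (2020) is $\hat\phi_1$, and their iterated estimator is the pooled chain with rule F.

## 3 Asymptotics

We begin with the full data quantities. Let $\eta=\beta_0^\top X$, $dM=dN-Ye^\eta dA_0$, $s_r(t)=E\{Y(t)X^{\otimes r}e^\eta\}$ and $\bar x=s_1/s_0$, and put

$$\mu(t)=\int_0^t\bar x\,dA_0,\qquad\Gamma(t)=\int_0^t\frac{dA_0}{s_0}.$$

The scores $\mathcal S_\beta=\int_0^\tau(X-\bar x)\,dM$ and $\mathcal S_\theta=\nabla_\theta\log p(X,\theta_0)$ have variances $I_\beta$ and $I_\theta$. The full data influence function is

$$\psi(Z)=\Big(I_\beta^{-1}\mathcal S_\beta,\ I_\theta^{-1}\mathcal S_\theta,\ \int_0^\cdot\frac{dM}{s_0}-\mu^\top I_\beta^{-1}\mathcal S_\beta\Big).$$

It takes values in $\mathbb B=\mathbb R^{p+q}\times D[0,\tau]$. We regard $h=(h_\beta,h_\theta,h_A)\in\mathbb B$ as a function $h(v)$ on the disjoint union of $\{1,\dots,p+q\}$ and $[0,\tau]$, with supremum norm $\|h\|$. The derivative of $\ell$ at $\phi_0$ is

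$$\dot\ell h=\{\Delta-A_0(T)e^\eta\}X^\top h_\beta+\mathcal S_\theta^\top h_\theta-e^\eta h_A(T).$$

Define the *missing information operator* $K$ on $\mathbb B$ by

$$(Kh)(v)=E\{\operatorname{cov}(\psi_v,\dot\ell h\,|\,O)\}.\tag{3}$$

To describe covariances, let $\mathbb H$ consist of those $h\in\mathbb B$ for which $h_A=\int_0^\cdot a\,dA_0-\mu^\top h_\beta$ with $a\in L_2(A_0)$. The full data score in the direction $h$ is $\mathcal Sh=h_\beta^\top\mathcal S_\beta+h_\theta^\top\mathcal S_\theta+\int_0^\tau a\,dM$. The inner product $\langle g,h\rangle=E(\mathcal Sg\,\mathcal Sh)$ makes $\mathbb H$ a Hilbert space, with

$$\|h\|_{\mathbb H}^2=h_\beta^\top I_\beta h_\beta+h_\theta^\top I_\theta h_\theta+\int_0^\tau a^2s_0\,dA_0.\tag{4}$$

Let $g_v\in\mathbb H$ satisfy $\langle g_v,h\rangle=h(v)$ for all $h\in\mathbb H$. We say that a process $G$ has *covariance* $\Sigma$ if $\operatorname{cov}\{G(v),G(v')\}=\langle g_v,\Sigma g_{v'}\rangle$. In this notation $\psi$ has covariance $I$, the identity. By Lemma 1, $K$ acts on $\mathbb H$ as a nonnegative self-adjoint operator of norm $\rho<1$. We shall see that

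$$W_n=(I-K)^{-1}n^{-1/2}\sum_{i=1}^nE(\psi|O_i)$$

converges in distribution to a centered Gaussian process $W$ with covariance $(I-K)^{-1}$.

The linearized parameter draw $\zeta$ is zero under rule F. Under rule P it is

$$\zeta=n^{-1/2}\big(I_\beta^{-1/2}\mathcal N_\beta,\ I_\theta^{-1/2}\mathcal N_\theta,\ -\mu^\top I_\beta^{-1/2}\mathcal N_\beta\big).$$

Under rule G, we add $n^{-1}\sum_i(\mathcal E_i-1)N_i(\cdot)/s_0(T_i)$ to the last component. Correspondingly, let $\Pi$ be $0$ under F, the orthogonal projection onto $\{h\in\mathbb H:a=0\}$ under P, and $I$ under G. Put

$$B_k=\sum_{l=0}^{k-1}K^{2l+1}+\sum_{l=1}^{k-1}K^l\Pi K^l,\qquad 1\le k\le\infty.$$

Finally, *perfect imputations* $Z^0_{ilj}$ are draws from $Q_{\phi_0}(\cdot|O_i)$ that are independent of each other, and of the normal and exponential variables, given the observed data. Let $\bar\psi_{lj}=n^{-1}\sum_i\psi(Z^0_{ilj})$, let $\zeta_{lj}$ be the $\zeta$ of data set $j$ in iteration $l$, and set

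$$L_{kj}=\sum_{l=1}^kK^{k-l}\bar\psi_{lj}+\sum_{l=1}^{k-1}K^{k-l}\zeta_{lj}.$$

**Theorem 1** *Let Assumptions 1–5 hold, and fix $\lambda\in(\rho,1)$ and $c_0>0$. There are radii $r_n=n^{-o(1)}$, which do not depend on $n$ if the envelope $H$ of Assumption 3 is bounded, such that the following holds for each rule, for parallel and pooled chains, and for any $m=m_n\le n^{c_0}$. Write $d_0=\|\hat\phi^I-\phi_0\|$.*

*(i) The algorithm and a set of perfect imputations can be defined on one probability space so that*

$$\hat\phi_k-\phi_0=K^k(\hat\phi^I-\phi_0)+m^{-1}\sum_{j=1}^mL_{kj}+R_k,\tag{5}$$

*where, for all $\gamma,D>0$ and outside an event of probability at most $pr(d_0>r_n)+O(n^{-D})$,*

$$\|R_k\|\le n^\gamma\{n^{-3/4}+\lambda^kd_0(d_0+n^{-1/4})\}\quad\text{for all }1\le k\le n^{c_0}.$$

*In (ii) and (iii), let $k=k_n\le n^{c_0}$, $k_n\to k_*$ and $m_n\to m_*$, where either limit may be infinite. Let $\Xi_k$ be a tight centered Gaussian process with covariance $B_k$, independent of the other limits.*

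*(ii) If $\{n^{1/2}(\hat\phi^I-\phi_0),W_n\}$ converges in distribution to a tight limit $(G,W)$, then, with $K^\infty=0$,*

$$n^{1/2}(\hat\phi_k-\phi_0)\to W+K^{k_*}(G-W)+m_*^{-1/2}\,\Xi_{k_*}\quad\text{in distribution in }\mathbb B.$$

*(iii) If only $pr(d_0>r_n)\to0$, and if $\liminf k_n/\log n>1/\{2\log(1/\lambda)\}$, then*

$$n^{1/2}(\hat\phi_k-\phi_0)\to W+m_*^{-1/2}\,\Xi_\infty\quad\text{in distribution in }\mathbb B.$$

***Remark 1*** The conclusion of Theorem 1 of Eriksson et al. (2020) is the case of (ii) with $k=1$, fixed $m$ and asymptotically linear $\hat\phi^I$. Our Assumption 3 replaces their boundedness and Lipschitz conditions. It asks for three derivatives in $\theta$, and it admits the Gaussian covariates of their simulation study. Assumption 5 serves to make the iteration contract. The one-step expansion, Lemma 5, holds without it.

***Remark 2*** The observed data score is $E(\mathcal Sh|O)$, and its variance is $\langle h,(I-K)h\rangle$. Thus $(I-K)^{-1}$ is the information bound (van der Vaart 1998, Chap. 25). In (iii) it is attained for $\beta$ and $A$ jointly whenever $m\to\infty$, however slowly. Under rule F we have $B_\infty=K(I-K^2)^{-1}\le(I-K)^{-1}/2$. For fixed $m$ the variance then exceeds the bound by a factor of at most $1+1/(2m)$, as in parametric models (Nielsen 2000).

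***Remark 3*** Part (iii) applies to any initial estimator with $d_0=O_P(n^{-\gamma})$ for some $\gamma>0$. No influence function is needed. If $H$ is bounded, the initial estimator need not even be consistent.

The proof avoids stochastic equicontinuity of the imputations. We couple each imputation with a perfect one, so that the two rarely differ, and bound their difference conditionally on the past. A second difficulty is that the empirical version of $K$ need not converge in operator norm. Lemma 3 overcomes this by using that cumulative hazards have bounded variation. The iteration can then be treated as a perturbed contraction, as Balakrishnan et al. (2017) do for the parametric EM algorithm.

## 4 Estimation of the variance

Let $\nu(\phi)$ be a linear combination of finitely many coordinates of $\phi$. Let $g$ be the same combination of the $g_v$, and suppose that $g\ne0$. The full data asymptotic variance is $\|g\|_{\mathbb H}^2$, a function of $I_\beta$, $I_\theta$, $\mu$ and $\Gamma$. Its usual estimator $\hat\sigma_j^2$, from data set $j$ of iteration $k$, replaces these by

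$$\hat I_\beta,\qquad\hat I_\theta,\qquad\int_0^\cdot\frac{S_1(u,\hat\beta)}{S_0(u,\hat\beta)^2}\,d\bar N(u),\qquad\int_0^\cdot\frac{d\bar N(u)}{S_0(u,\hat\beta)^2}.\tag{6}$$

Rubin's estimator of the variance of $n^{1/2}\nu(\hat\phi_k-\phi_0)$ is

$$\hat\sigma_R^2=\frac1m\sum_{j=1}^m\hat\sigma_j^2+\Big(1+\frac1m\Big)\frac n{m-1}\sum_{j=1}^m\{\nu(\hat\phi_{kj}-\hat\phi_k)\}^2.$$

Write $B=B_\infty$ and

$$\sigma^2=\langle g,(I-K)^{-1}g\rangle+m_*^{-1}\langle g,Bg\rangle,\qquad\sigma_R^2=\|g\|_{\mathbb H}^2+(1+m_*^{-1})\langle g,Bg\rangle.$$

**Theorem 2** *Consider $m\ge2$ parallel chains under the conditions of Theorem 1(iii), or of Theorem 1(ii) with $k_*=\infty$. Then*

$$\{n^{1/2}\nu(\hat\phi_k-\phi_0),\ \hat\sigma_R^2\}\to\{\sigma\mathcal N,\ \|g\|_{\mathbb H}^2+(1+m_*^{-1})\langle g,Bg\rangle\chi\}$$

*in distribution. Here $\mathcal N$ is standard normal and independent of $\chi\sim\chi^2_{m_*-1}/(m_*-1)$, with $\chi=1$ if $m_*=\infty$. The second limit has mean $\sigma_R^2$, and*

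$$\sigma^2-\sigma_R^2=\sum_{l=1}^\infty\|(I-\Pi)K^lg\|_{\mathbb H}^2,\qquad\tfrac12\sigma^2<\sigma_R^2\le\sigma^2.\tag{7}$$

*In particular, under rule G we always have $\sigma_R^2=\sigma^2$, and $\hat\sigma_R^2$ is consistent if $m\to\infty$.*

The difference in (7) does not depend on $m$, so more imputations do not remove it. One might hope that it vanishes under rule P when only $\beta$ is of interest, since $\beta$ is drawn with the correct complete data variance. This is not so.

**Theorem 3** *Let Assumptions 1–5 hold, and consider rule P.*

*(a) We have $\sigma_R^2=\sigma^2$ for every $\nu$ if and only if $\beta_0^\top X$ is almost surely a function of $O$.*

*(b) Suppose that $\beta_0^\top X$ is not such a function, and that $\mathcal C$ is independent of $Z$ given $V$. Then $\sigma_R^2<\sigma^2$ for $\nu(\phi)=\beta_0^\top I_\beta\beta$. If $X_1$ is the only covariate that can be missing, the same holds for $\nu(\phi)=\beta_1$.*

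*(c) The constant $1/2$ in (7) cannot be increased, even for the coefficient of a single binary covariate that is missing completely at random.*

Suppose, for example, that one covariate is missing completely at random and is not determined by the others. Under rule P, Rubin's formula for its coefficient is then correct exactly when that coefficient is zero. As $m\to\infty$, the test of no effect has the right level, but confidence intervals for a nonzero effect are too short. By (7) and (c), the infimum over models of the limiting coverage of a nominal 95% interval is $2\Phi(1.96/\sqrt2)-1\approx83.4\%$. Rule G restores the nominal level at the cost of one exponential variable per event in each update.

## 5 Example: a binary covariate with a strong effect

This example proves Theorem 3(c). Let $X$ be Bernoulli with known success probability $1/2$, so that $q=0$. Let $A_0(t)=t$, $U=\tau=1$ and $\beta_0>0$. The covariate is observed with probability $\pi>0$, independently of $Z$. Assumptions 1–5 hold. We take $\nu(\phi)=\beta$ and $m_*=\infty$.

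By (3), $K=(1-\pi)K_0$, where $K_0$ is the operator for a covariate that is never observed. By Lemma 1, $K_0$ is compact and self-adjoint, $0\le K_0\le I$, and $K_0h=h$ exactly when $E(\mathcal Sh|T,\Delta)=0$. Here $\Delta=1(T<1)$ almost surely, and the martingale property gives

$$E\{1(T>t)\mathcal Sh\}=-h_A(t)s_0(t)-h_\beta\,t\,s_1(t),\qquad0\le t<1.$$

The eigenspace of $K_0$ for the eigenvalue one is therefore spanned by the element $h^\circ$ with $h^\circ_\beta=1$ and $h^\circ_A(t)=-t\bar x(t)$.

Since $\langle g,h^\circ\rangle=1$, the projection $g^\circ$ of $g$ on $h^\circ$ is nonzero. By compactness, $K_0$ has norm $\rho_0<1$ on the orthogonal complement of $h^\circ$. Hence $\|K^lg-(1-\pi)^lg^\circ\|_{\mathbb H}\le\rho_0^l\|g\|_{\mathbb H}$ for all $\pi$. Summing geometric series in the definition of $\sigma^2$ and in (7), we find

$$\lim_{\pi\to0}\frac{\sigma^2-\sigma_R^2}{\sigma^2}=\frac{\|(I-\Pi)h^\circ\|_{\mathbb H}^2}{2\|h^\circ\|_{\mathbb H}^2}.\tag{8}$$

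Put $\omega=e^{\beta_0}-1$. Then $\bar x(t)=\operatorname{expit}(\beta_0-\omega t)$ and $s_0(1-\bar x)=e^{-t}/2$. The function $a$ belonging to $h^\circ$ is $\omega t\bar x(1-\bar x)$. By (4), for large $\beta_0$ and a numerical constant $c>0$,

$$\|\Pi h^\circ\|_{\mathbb H}^2=I_\beta=\frac12\int_0^1\bar xe^{-t}dt\le\frac{\log(1+e^{\beta_0})}{2\omega},$$

$$\|(I-\Pi)h^\circ\|_{\mathbb H}^2=\frac12\int_0^1(\omega t)^2\bar x^2(1-\bar x)e^{-t}dt\ge\frac{c\beta_0^2}{\omega}.$$

The lower bound uses only the range $\beta_0\le\omega t\le\beta_0+1$. Thus (8) tends to $1/2$ as $\beta_0\to\infty$.

## A Appendix

### A.1 Assumptions

We write $|\cdot|$ for the sum of the absolute entries of a vector or array.

**Assumption 1** $A_0$ is continuous and strictly increasing on $[0,\tau]$, with $A_0(0)=0$. The censoring time takes values in $(0,\tau]$, satisfies $pr(U=\tau)>0$, and is independent of $(\tilde T,X)$ given $V$.

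**Assumption 2** The data are missing at random: $pr(\mathcal C=r|Z)$ is a function of $\{T,\Delta,G_r(X)\}$.

**Assumption 3** For $\theta$ in a cube with center $\theta_0$ and half-width $\delta_0\in(0,1]$, the densities $p(x,\theta)$ have a common support and $\log p(x,\theta)$ is three times continuously differentiable in $\theta$. With suprema taken over this cube, the envelope

$$H=e^{|X|}+\sup_\theta\max_{1\le r\le3}|\nabla_\theta^r\log p(X,\theta)|$$

satisfies $E\{H^r\sup_\theta p(X,\theta)/p(X,\theta_0)\}<\infty$ for every $r$.

**Assumption 4** $I_\beta$ and $I_\theta$ are invertible.

**Assumption 5** If $h\in\mathbb H$ and $E(\mathcal Sh|O)=0$ almost surely, then $h=0$.

Assumption 1 gives $s_0\ge s_0(\tau)>0$. Assumption 3 permits differentiation under the integral sign, so that $E\mathcal S_\theta=0$ and $I_\theta=-E\nabla_\theta^2\log p(X,\theta_0)$. Assumption 5 holds whenever the probability of a complete case given $Z$ is almost surely positive, because $E(\mathcal Sh|O)=\mathcal Sh$ for complete cases. That probability need not be bounded away from zero.

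### A.2 Lemmas

Below, $C$ denotes constants that do not depend on $n$, $k$ or $m$.

**Lemma 1** *(a) We have $\psi_v=\mathcal Sg_v$. The operator $K$ maps $\mathbb B$ boundedly into $\mathbb H$. On $\mathbb H$ it is compact and satisfies*

$$\langle g,Kh\rangle=E\operatorname{cov}(\mathcal Sg,\mathcal Sh|O),\qquad\langle g,(I-K)h\rangle=E\{E(\mathcal Sg|O)E(\mathcal Sh|O)\}.\tag{9}$$

*These statements do not require Assumption 5.*

*(b) The norm $\rho$ of $K$ on $\mathbb H$ is less than one, and $\|K^lh\|\le C\rho^{l-1}\|h\|$ for $h\in\mathbb B$ and $l\ge1$.*

*(c) Let $G,G'$ be processes in $\mathbb B$ with square-integrable norms and $\operatorname{cov}\{G(v),G'(v')\}=\langle g_v,\Sigma g_{v'}\rangle$. Then $\operatorname{cov}\{KG(v),G'(v')\}=\langle g_v,K\Sigma g_{v'}\rangle$.*

***Proof*** Represent the elements of $\mathbb H$ by $(h_\beta,h_\theta,a)$, and let $e_r$ denote a unit vector. By (4), the $g_v$ are

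$$(I_\beta^{-1}e_r,0,0),\qquad(0,I_\theta^{-1}e_r,0),\qquad\{-I_\beta^{-1}\mu(t),0,1_{[0,t]}/s_0\}.$$

This gives $\psi_v=\mathcal Sg_v$. For $h\in\mathbb B$, the linear form $g\mapsto E\operatorname{cov}(\mathcal Sg,\dot\ell h|O)$ on $\mathbb H$ has norm at most $\{E(\dot\ell h)^2\}^{1/2}\le C\|h\|$. Taking $g=g_v$ shows that its Riesz representer is $Kh$. For $h\in\mathbb H$, the difference $\mathcal Sh-\dot\ell h=\Delta\{a(T)-h_\beta^\top\bar x(T)\}$ is a function of $O$, and (9) follows.

By the Cauchy–Schwarz inequality, $|h_A(t)-h_A(s)|\le C\|h\|_{\mathbb H}|A_0(t)-A_0(s)|^{1/2}$. The Arzelà–Ascoli theorem shows that the inclusion of $\mathbb H$ in $\mathbb B$ is compact. Hence $K$ is compact on $\mathbb H$.

By (9), $K$ is self-adjoint and $0\le K\le I$. If $\rho=1$, compactness would make one an eigenvalue, contrary to Assumption 5. Also $\|K^lh\|\le C\rho^{l-1}\|Kh\|_{\mathbb H}$, which proves (b).

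By (3), $(Kh)(v)$ is the integral of $h$ against a finite signed measure. By Fubini's theorem we may therefore apply $K$ to the function $v\mapsto\operatorname{cov}\{G(v),G'(v')\}=(\Sigma g_{v'})(v)$, which proves (c). □

Call a sequence *negligible* if it is $O(n^{-D})$ for every $D$. A statement holds *with overwhelming probability* if it fails with negligible probability. Polynomially many such statements, with uniform bounds, hold simultaneously with overwhelming probability. Put

$$\Lambda=\exp\{|X|+A_0(T)e^\eta\}\sup_\theta p(X,\theta)/p(X,\theta_0)\ge1.$$

**Lemma 2** *If $\|\phi-\phi_0\|\le\delta_0$, then $\exp\{\ell(Z,\phi)-\ell(Z,\phi_0)\}\le\Lambda$. There are numbers $1\le b_n=n^{o(1)}$, constant if $H$ is bounded, such that $E\{\Lambda H^r1(H>b_n)\}$ is negligible for every $r$.*

***Proof*** The first claim follows from $A\ge0$. Given $X$, the variable $A_0(\tilde T\wedge\tau)e^\eta$ is distributed as the minimum of $A_0(\tau)e^\eta$ and a standard exponential variable. Consequently

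$$E[\exp\{A_0(T)e^\eta\}|X]\le1+A_0(\tau)e^\eta,$$

and $E(\Lambda H^r)<\infty$ for all $r$ by Assumption 3. Choose $t_n\to\infty$ so slowly that $E(\Lambda H^{t_n})\le n$ for large $n$, and put $b_n=n^{1/\sqrt{t_n}}$. Then eventually $E\{\Lambda H^r1(H>b_n)\}\le nb_n^{r-t_n}$, which is negligible. If $H$ is bounded, take $b_n$ to be its bound. □

We write $x\lesssim y$, or $x=\tilde O(y)$, if the norm of $x$ is at most $Cb_n^Cy$. Put $\varepsilon=n^{-1/4}\log n$. We use Bernstein's inequality in the following form. An average of $n$ independent centered variables, bounded by $b$ and with average variance at most $s^2$, is with overwhelming probability at most $C(sn^{-1/2}\log n+bn^{-1}\log^2n)$ in absolute value.

**Lemma 3** *Let $\mathbb P_n$ be the empirical measure of $n$ independent copies of $(O,Z)$, with law $P$. Let $f$ be a fixed function with $|f|\le C\{H^C+E(H^C|O)\}$. With overwhelming probability, for all intervals $J$ and all functions $\varphi$ on $[0,\tau]$ with finite total variation $\operatorname{TV}(\varphi)$,*

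$$(\mathbb P_n-P)\{1_J(T)f\}\lesssim\varepsilon^2,\qquad(\mathbb P_n-P)\{\varphi(T)f\}\lesssim\varepsilon\sup|\varphi|+\varepsilon^3\operatorname{TV}(\varphi).$$

***Proof*** By Lemma 2 and Markov's inequality, $f\lesssim1$ with overwhelming probability. Truncating $f$ at this level changes it by a negligible amount in $L_1(P)$, by the Cauchy–Schwarz inequality. Treating positive and negative parts separately, we may thus assume $0\le f\lesssim1$.

On an extended probability space, write $T=F^{-1}(u)$, where $F$ is the distribution function of $T$ and $u$ is uniform. Apply Bernstein's inequality to the $O(n^2)$ intervals with end points in $\{0,1/n,\dots,1\}$, and approximate any other interval from inside and outside. Simultaneously for all intervals $J\subset(0,1)$, this gives

$$(\mathbb P_n-P)\{1_J(u)f\}\lesssim\{\operatorname{length}(J)/n\}^{1/2}\log n+n^{-1}\log^2n.\tag{10}$$

The first claim follows because $F^{-1}$ is monotone.

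For the second, divide $(0,1)$ into $\lceil n^{1/2}\rceil$ cells of equal length. On each cell, $\varphi\circ F^{-1}$ equals its value at the midpoint plus a signed mixture of indicators of subintervals, with total mass at most its variation on the cell. To see this, take the Jordan decomposition on each side of the midpoint, and write each monotone part as the integral of the indicators of its level sets. For a subinterval of a cell, (10) is $\tilde O(n^{-3/4}\log n)$. Summation over the cells gives $\tilde O[n^{-3/4}\log n\,\{n^{1/2}\sup|\varphi|+\operatorname{TV}(\varphi)\}]$. □

We now construct the coupling. Given the past, and independently over $i$ and $j$, draw the actual imputation in iteration $l$ together with $Z^0_{ilj}$ from the maximal coupling of $Q_{\phi_{l-1,j}}(\cdot|O_i)$ and $Q_{\phi_0}(\cdot|O_i)$. The two draws differ with probability equal to the total variation distance. The law of the algorithm is unchanged. The $Z^0_{ilj}$ are perfect imputations, because their conditional laws given the past depend only on the $O_i$.

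The next two lemmas concern one completed data set. Let $\phi$ be its imputation parameter, which is determined by the past, and put

$$h=\phi-\phi_0,\qquad d=\|h\|,\qquad R(d)=d^2+\varepsilon d+\varepsilon^3.$$

Let $\mathbb P^*$ and $\mathbb P^0$ be the empirical measures of the actual and perfect imputations $Z_i^*$ and $Z_i^0$. We call $d$ *small* if $d\le(Cb_n^C)^{-1}$ for a sufficiently large $C$. All bounds are uniform over the data sets.

**Lemma 4** *Let $f(Z)$ be a fixed function with $|f|\le CH^C$. With overwhelming probability, if $d$ is small, then $H\le b_n$ at every $Z_i^*$ and, uniformly over intervals $J$,*

$$(\mathbb P^*-\mathbb P^0)\{1_J(T)f\}=E\{1_J(T)\operatorname{cov}(f,\dot\ell h|O)\}+\tilde O\{R(d)\}.$$

***Proof*** Write $E_i$ and $\operatorname{cov}_i$ for moments under $Q_{\phi_0}(\cdot|O_i)$. Fix a large $r$. By Lemma 2 and Markov's inequality, there is a negligible sequence $\pi_n$ such that $\max_iE_i\{\Lambda H^r1(H>b_n)\}\le\pi_n$ with overwhelming probability. We work on this event and condition on the past.

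Let $w=\exp\{\ell(Z,\phi)-\ell(Z,\phi_0)\}$. It depends on $\phi$ only through the finite-dimensional vector $\{\beta,\theta,A(T)\}$. On $\{H\le b_n\}$, Taylor's formula gives $\dot\ell h\lesssim d$ and $w=1+\dot\ell h+\tilde O(d^2)$. On the complement, $|w-1-\dot\ell h|\le C\Lambda H^C$. Hence

$$E_i\{(1+|f|)|w-1-\dot\ell h|\}\lesssim d^2+\pi_n,\qquad E_i\{(1+|f|)|\dot\ell h|\}\lesssim d,\qquad E_i|f|\lesssim1.$$

In particular $E_iw\ge1/2$. By (2), the law of $Z_i^*$ has density $w/E_iw$ with respect to that of $Z_i^0$. So $Z_i^*\ne Z_i^0$ has probability $\tilde O(d+\pi_n)$, and $f(Z_i^*)-f(Z_i^0)$ has mean

$$\operatorname{cov}_i(f,w)/E_iw=\operatorname{cov}_i(f,\dot\ell h)+\tilde O(d^2+\pi_n).$$

Under both laws, $(1+|f|)1(H>b_n)$ has mean $O(\pi_n)$. Thus $H\le b_n$ at all draws with overwhelming probability, and replacing $f$ by $f1(H\le b_n)$ changes the means by $O(\pi_n)$.

After this truncation, the differences $f(Z_i^*)-f(Z_i^0)$ are independent, bounded by $\tilde O(1)$, and have variances $\tilde O(d+\pi_n)$. There are $O(n^2)$ sets of the form $\{i:T_i\in J\}$. Bernstein's inequality therefore gives, uniformly in $J$,

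$$(\mathbb P^*-\mathbb P^0)\{1_J(T)f\}=n^{-1}\sum_i1_J(T_i)\operatorname{cov}_i(f,\dot\ell h)+\tilde O(d^2+\varepsilon^2d^{1/2}+\varepsilon^4).$$

Here $\varepsilon^2d^{1/2}\le\varepsilon d+\varepsilon^3$.

Finally, $\operatorname{cov}(f,\dot\ell h|O)$ is linear in $\{h_\beta,h_\theta,h_A(T)\}$. Its coefficients are fixed functions of $O$ bounded by $CE(H^C|O)$. The components of $1_Jh_\beta$, $1_Jh_\theta$ and $1_Jh_A$ are bounded by $d$. Their total variations are at most $C$, since $A$ and $A_0$ are monotone. By Lemma 3, replacing the average over $i$ by the expectation costs $\tilde O(\varepsilon d+\varepsilon^3)$. □

**Lemma 5** *With overwhelming probability, if $d$ is small, then $\hat\phi$ and $\phi^*$ exist and*

$$\hat\phi-\phi_0=Kh+\mathbb P^0\psi+\tilde O\{R(d)\},\qquad\phi^*-\hat\phi=\zeta+\tilde O\{R(d)\},\qquad\|\mathbb P^0\psi\|+\|\zeta\|\lesssim\varepsilon^2.$$

*Moreover, the estimators in (6) are within $\tilde O(d+\varepsilon^2)$ of $I_\beta$, $I_\theta$, $\mu$ and $\Gamma$.*

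***Proof*** Put $\bar d=d+\varepsilon^2$, so that $\bar d^2+\varepsilon\bar d+\varepsilon^3\le CR(d)$. We have

$$\int_0^t\frac{dM}{s_0}=1(T\le t)\Big\{\frac\Delta{s_0(T)}-e^\eta\Gamma(T)\Big\}-1(T>t)e^\eta\Gamma(t).\tag{11}$$

Each $\psi_v$ is thus a linear combination, with bounded coefficients, of a bounded number of functions $1_J(T)f$ with $f$ from a fixed finite list. Lemmas 3 and 4, together with $P\psi=0$, give

$$\mathbb P^*\psi=Kh+\mathbb P^0\psi+\tilde O\{R(d)\},\qquad\mathbb P^0\psi\lesssim\varepsilon^2,\qquad\mathbb P^*\psi\lesssim\bar d.\tag{12}$$

They also give $(\mathbb P^*-P)\{1_J(T)f\}\lesssim\bar d$ for each of the finitely many functions $f$ used below. Since $H\le b_n$ in the completed data, it follows that, uniformly in $t$ and in $|\beta-\beta_0|\le1$,

$$S_r(t,\beta)-s_r(t)\lesssim\bar d+|\beta-\beta_0|,\qquad r=0,1,2.\tag{13}$$

The functions $S_r(\cdot,\beta_0)$, $s_r$ and $1/s_0$ have total variation $\tilde O(1)$. Lemma 3 with $f=\Delta$ shows that, uniformly in $t$,

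$$\int_0^t\varphi\,d\bar N=\int_0^t\varphi s_0\,dA_0+\tilde O\{R(d)\}\quad\text{if }\sup|\varphi|\lesssim\bar d\text{ and }\operatorname{TV}(\varphi)\lesssim1.\tag{14}$$

*The finite-dimensional parameters.* At $\beta_0$, (13) gives $S_1/S_0-\bar x=(S_1-\bar xS_0)/s_0+\tilde O(\bar d^2)$. By (14), the partial likelihood score at $\beta_0$, divided by $n$, is therefore

$$\mathbb P^*[\Delta\{X-\bar x(T)\}]-\int_0^\tau(S_1-\bar xS_0)\,dA_0+\tilde O\{R(d)\}=\mathbb P^*\mathcal S_\beta+\tilde O\{R(d)\}.$$

This is $\tilde O(\bar d)$. Consider a ball around $\beta_0$ of radius $(C'b_n^{C'})^{-1}$, with $C'$ large. By (13) and Lemma 3, on this ball $S_0\ge s_0(\tau)/2$, and the observed information divided by $n$ is

$$I_\beta+\tilde O(\bar d+|\beta-\beta_0|)\ge I_\beta/2.$$

We choose the constant in the definition of "small" after $C'$. The concave log partial likelihood then has a unique maximizer, which lies inside the ball at distance $\tilde O(\bar d)$ from $\beta_0$. Taylor's formula gives

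$$\hat\beta-\beta_0=I_\beta^{-1}\mathbb P^*\mathcal S_\beta+\tilde O\{R(d)\}.$$

The average covariate log likelihood has gradient $\mathbb P^*\mathcal S_\theta\lesssim\bar d$ at $\theta_0$, and Hessian $-I_\theta+\tilde O(\bar d+|\theta-\theta_0|)$. In a similar ball it has exactly one stationary point, at distance $\tilde O(\bar d)$ from $\theta_0$. For small $d$ this is the root nearest to the imputation value. Hence $\hat\theta-\theta_0=I_\theta^{-1}\mathbb P^*\mathcal S_\theta+\tilde O\{R(d)\}$.

*The cumulative baseline hazard.* Uniformly over $\beta=\beta_0+\tilde O(\bar d)$,

$$\frac1{S_0(\cdot,\beta)}=\frac1{s_0}-\frac{S_0(\cdot,\beta_0)-s_0+s_1^\top(\beta-\beta_0)}{s_0^2}+\tilde O(\bar d^2).$$

Integrate with respect to $\bar N$ and apply (14) to the second term. This yields

$$\hat A(t,\beta)-A_0(t)=\mathbb P^*\int_0^t\frac{dM}{s_0}-\mu(t)^\top(\beta-\beta_0)+\tilde O\{R(d)\}.\tag{15}$$

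Taking $\beta=\hat\beta$ shows that $\hat\phi-\phi_0=\mathbb P^*\psi+\tilde O\{R(d)\}$, and (12) gives the first claim. The claim about (6) follows from (13), Lemma 3 and the expansions of the information matrices above.

*The parameter draws.* With overwhelming probability the normal variables are at most $\log n$ in absolute value. Replacing $\hat I_\beta$ and $\hat I_\theta$ by $I_\beta$ and $I_\theta$ then changes $\beta^*$ and $\theta^*$ by $\tilde O(\bar d\varepsilon^2)$. Applying (15) at $\beta^*$ and at $\hat\beta$ settles rule P.

Rule G adds $n^{-1}\sum_i(\mathcal E_i-1)N_i(t)/S_0(T_i,\beta^*)$ to $A^*(t)$. Condition on the completed data and $\beta^*$. For any numbers $c_i$ fixed by this conditioning, Bernstein's inequality for subexponential variables and a union bound over the at most $n$ event times give

$$\sup_t\Big|n^{-1}\sum_i(\mathcal E_i-1)N_i(t)c_i\Big|\le C\varepsilon^2\max_i|c_i|$$

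with overwhelming probability. The choice $c_i=1/S_0(T_i,\beta^*)-1/s_0(T_i)=\tilde O(\bar d)$ gives the expansion of $\phi^*$. The choice $c_i=1/s_0(T_i)$ gives the bound on $\zeta$. □

### A.3 Proof of Theorem 1: The expansion

Consider first the pooled chain. Put $h_l=\phi_{l1}-\phi_0$, $d_l=\|h_l\|$ and $z_l=m^{-1}\sum_j(\bar\psi_{lj}+\zeta_{lj})$. Apply Lemma 5 to the at most $n^{2c_0}$ data sets and average over $j$. There is a $\kappa_n=Cb_n^C\ge1$ such that, with overwhelming probability, for every $l\le n^{c_0}$ with $d_{l-1}\le1/\kappa_n$,

$$h_l=Kh_{l-1}+z_l+R_l',\qquad\|z_l\|\le\kappa_n\varepsilon^2,\qquad\|R_l'\|\le\kappa_nR(d_{l-1}).\tag{16}$$

Fix $\lambda_1\in(\rho,\lambda)$ and let $\|h\|_*=\sup_{l\ge0}\lambda_1^{-l}\|K^lh\|$. By Lemma 1(b), there is a constant $C_1\ge1$ such that

$$\|h\|\le\|h\|_*\le C_1\|h\|,\qquad\|Kh\|_*\le\lambda_1\|h\|_*.$$

Set $r_n=(\lambda-\lambda_1)/(4C_1^2\kappa_n)$ and suppose that $d_0\le r_n$. We claim that, for large $n$ and all $l\le n^{c_0}$,

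$$\|h_l\|_*\le\lambda^l\|h_0\|_*+2C_1\kappa_n\varepsilon^2/(1-\lambda).\tag{17}$$

This is clear for $l=0$. If it holds for $l-1$, then

$$C_1\kappa_n(d_{l-1}+\varepsilon)\le(\lambda-\lambda_1)/4+o(1)\le\lambda-\lambda_1,$$

where the $o(1)$ term does not depend on $l$. In particular $d_{l-1}\le1/\kappa_n$. So (16) applies and gives $\|h_l\|_*\le\lambda\|h_{l-1}\|_*+2C_1\kappa_n\varepsilon^2$, which proves (17).

It follows that $R(d_{l-1})\lesssim\lambda^ld_0(d_0+\varepsilon)+\varepsilon^3$. Now iterate (16) up to $l=k-1$, and use the expansion of $\hat\phi$ in Lemma 5 for the last step. We obtain (5) with

$$\|R_k\|\lesssim\sum_{l=1}^k\lambda_1^{k-l}R(d_{l-1})\lesssim\lambda^kd_0(d_0+\varepsilon)+\varepsilon^3.$$

Since $b_n=n^{o(1)}$, this proves (i) for the pooled chain.

Each parallel chain is a pooled chain with $m=1$. The argument thus gives, simultaneously for all $j$,

$$\hat\phi_{kj}-\phi_0=K^k(\hat\phi^I-\phi_0)+L_{kj}+R_{kj},\tag{18}$$

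with the same bound on $R_{kj}$. Averaging over $j$ completes the proof of (i).

### A.4 Proof of Theorem 1: Weak convergence

In both (ii) and (iii), part (i) with a small enough $\gamma$ gives $n^{1/2}\|R_k\|=o_P(1)$. In (iii), Lemma 1(b) also gives $n^{1/2}K^k(\hat\phi^I-\phi_0)=o_P(1)$. Put $\xi_{lj}=n^{-1/2}\sum_i\{\psi(Z^0_{ilj})-E(\psi|O_i)\}$. Then

$$n^{1/2}L_{kj}=(I-K^k)W_n+y_{kj},\qquad y_{kj}=\sum_{l=0}^{k-1}K^l\xi_{k-l,j}+\sum_{l=1}^{k-1}K^ln^{1/2}\zeta_{k-l,j}.\tag{19}$$

Given the observed data, the $\xi_{lj}$ and $\zeta_{lj}$ are centered and mutually independent, and their laws do not depend on $(l,j)$.

*Finitely many terms.* For square-integrable $f$, the class $\{1_J(T)f:J\text{ an interval}\}$ is Donsker (van der Vaart and Wellner 1996, Sect. 2.6). By (11), the processes $(I-K)W_n$ and $\xi_{lj}$ are therefore asymptotically tight, and so is $n^{1/2}\zeta_{lj}$. The first has a Gaussian limit with covariance $I-K$, by (9). Continuous mapping and Lemma 1(c) give $W_n\to W$ with covariance $(I-K)^{-1}$.

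For the other terms we condition on the observed data, as do Schenker and Welsh (1988) and Eriksson et al. (2020). By the law of large numbers and (9), the conditional covariances of $\xi_{lj}$ converge almost surely to $\langle g_v,Kg_{v'}\rangle$.

Under rule P, $n^{1/2}\zeta$ is a standard normal element of the subspace $\{a=0\}$, so its covariance is the projection onto that subspace. The extra term under rule G has limiting covariance function $\Gamma(s\wedge t)$. By the form of the $g_v$, this corresponds to the projection onto the orthogonal complement. Hence $n^{1/2}\zeta$ has limiting covariance $\Pi$ under all three rules.

The averages of the conditional third absolute moments also converge almost surely, so Lyapunov's theorem applies conditionally. The conditional characteristic function of finitely many coordinates of finitely many $\xi_{lj}$ and $n^{1/2}\zeta_{lj}$ thus has a nonrandom Gaussian limit. By bounded convergence and tightness, these processes converge jointly with $W_n$, and in case (ii) also with $n^{1/2}(\hat\phi^I-\phi_0)$. Their limits are independent of each other and of the limits of the observed data terms.

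*Growing $k$ and $m$.* Condition on the observed data and order the subjects by $T_i$. By (11), $\|m^{-1/2}\sum_j\xi_{lj}\|$ is at most $C$ times a finite sum of maxima of partial sums of independent centered variables. The same holds for the exponential part of $\zeta$. Doob's maximal inequality and the Marcinkiewicz–Zygmund inequality give

$$E\Big\|m^{-1/2}\sum_j\xi_{lj}\Big\|^6+E\Big\|m^{-1/2}\sum_jn^{1/2}\zeta_{lj}\Big\|^6\le C.$$

By Lemma 1(b) and Minkowski's inequality,

$$E\Big\|m^{-1/2}\sum_jy_{kj}\Big\|^6\le C\tag{20}$$

uniformly in $n$, $k$ and $m$. In the same way, the terms with $l>l_0$ in $y_{kj}$ have a total $L_6$-norm of at most $C\lambda^{l_0}$. The corresponding series of Gaussian limits obeys the same bound.

If $m_*<\infty$, truncate (19) at $l_0$, let $n\to\infty$, and then let $l_0\to\infty$. The $y_{kj}$ converge jointly to independent tight Gaussian processes, independent of the limits of the observed data terms. By Lemma 1(c), their covariance is $B_{k_*}$. If $m_*=\infty$, then $m^{-1}\sum_jy_{kj}=o_P(1)$ by (20). Since $K^{k_n}\to K^{k_*}$ in operator norm, (ii) and (iii) follow from (5) and (19). □

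### A.5 Proof of Theorem 2

Lemma 5 and (17) give $\max_j|\hat\sigma_j^2-\|g\|_{\mathbb H}^2|=o_P(1)$. Put $y_j=\nu(y_{kj})$. By (18) and (19),

$$\max_j|n^{1/2}\nu(\hat\phi_{kj}-\phi_0)-\nu(W_n)-y_j|=o_P(1).$$

We may therefore compute the between-imputation variance from the $y_j$.

If $m_*<\infty$, the $y_j$ converge to independent $N(0,\langle g,Bg\rangle)$ variables that are independent of $W$. The stated limit follows from the independence of the mean and the variance of a normal sample.

Let $m_*=\infty$. The $y_j$ are exchangeable, centered and uncorrelated, and they have bounded sixth moments by (20). The pair $(y_1,y_2)$ converges to a pair of independent normal variables. Hence $Ey_1^2\to\langle g,Bg\rangle$ and $\operatorname{cov}(y_1^2,y_2^2)\to0$. By Chebyshev's inequality, the sample variance converges in probability to $\langle g,Bg\rangle$.

It remains to prove (7). We have $\sigma^2-\sigma_R^2=\langle g,\{(I-K)^{-1}-I-B\}g\rangle$, and

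$$(I-K)^{-1}-I-B=\sum_{l\ge1}K^{2l}-\sum_{l\ge1}K^l\Pi K^l=\sum_{l\ge1}K^l(I-\Pi)K^l.$$

Since $I-\Pi$ is an orthogonal projection, the identity in (7) follows. Finally, $K^{2l}\le(K^{2l-1}+K^{2l})/2$, so the sum in (7) is at most $\frac12\sum_{l\ge1}\langle g,K^lg\rangle<\sigma^2/2$. □

### A.6 Proof of Theorem 3

Under rule P, $I-\Pi$ projects onto $\mathbb H_A=\{h\in\mathbb H:h_\beta=0,\ h_\theta=0\}$. By (9),

$$\langle Kg,h\rangle=-E\{h_A(T)\operatorname{cov}(\mathcal Sg,e^\eta|O)\},\qquad g\in\mathbb H,\ h\in\mathbb H_A.\tag{21}$$

(a) If $\eta$ is a function of $O$, then (21) gives $(I-\Pi)K=0$, and the sum in (7) vanishes. Conversely, suppose that the sum vanishes for every $g_v$. Then $(Kh)(v)=\langle Kg_v,h\rangle=0$ for all $v$ and all $h\in\mathbb H_A$. The choice $h=(0,0,A_0)$ gives

$$0=\langle h,Kh\rangle=E\{A_0(T)^2\operatorname{var}(e^\eta|O)\}.$$

Since $A_0(T)>0$ almost surely, $\eta$ is a function of $O$.

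(b) For the first claim let $b=\beta_0$. For the second let $b=\beta_{01}I_\beta^{-1}e_1/(I_\beta^{-1})_{11}$; here $\beta_{01}\ne0$, because $\eta$ is not a function of $O$. In both cases $b^\top X-\eta$ is a function of $O$, and $g=(b,0,-\mu^\top b)$ represents a nonzero multiple of $\nu$.

Suppose that $\sigma_R^2=\sigma^2$. By (7), $(I-\Pi)Kg=0$, so (21) vanishes on $\mathbb H_A$. The function $1_{(0,t]}$ is a bounded pointwise limit of functions $h_A$ with $h\in\mathbb H_A$. Hence

$$E\{1(T\le t)\operatorname{cov}(\mathcal Sg,e^\eta|O)\}=0\quad\text{for all }t.\tag{22}$$

Now $\mathcal Sg=\Delta b^\top\{X-\bar x(T)\}-e^\eta b^\top\{XA_0(T)-\mu(T)\}$, and the second term is bounded by $CA_0(T)H^C$. As $t\downarrow0$, the left side of (22) is therefore

$$E\{N(t)\operatorname{cov}(\eta,e^\eta|O)\}+o\{A_0(t)\}.\tag{23}$$

Let $O_X=\{\mathcal C,G_{\mathcal C}(X)\}$ and $w_u=\exp\{\eta-A_0(u)e^\eta\}$. By the assumption on $\mathcal C$, the law of $X$ given $O_X$, $T=u$ and $\Delta=1$ is its law given $O_X$ reweighted by $w_u$. Writing $\operatorname{cov}_u$ for covariance under this law, the first term of (23) equals

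$$\int_0^tE\{pr(U\ge u|V)\,E(w_u|O_X)\operatorname{cov}_u(\eta,e^\eta)\}\,dA_0(u).$$

The variable in braces is nonnegative, since $e^\eta$ increases with $\eta$. As $u\downarrow0$, it converges almost surely to $E(e^\eta|O_X)\operatorname{cov}_0(\eta,e^\eta)$, by dominated convergence. This limit is positive wherever $\eta$ is nondegenerate given $O_X$, which happens with positive probability. By Fatou's lemma, the first term of (23) is at least $cA_0(t)$ for some $c>0$ and all small $t$. This contradicts (22).

Part (c) was proved in Sect. 5. □
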